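# THE SECRETARY PROBLEM WITH A STOCHASTIC SIGNAL: A PROOF BY SYMMETRY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent paper solves the random-order secretary problem in which a random signal arrives no later than the best item. Its main theorem gives the optimal policy and success probability for every signal distribution, and a second theorem gives closed forms for α-power signals. We give short, self-contained proofs of both at full strength. They rest on one symmetry: the items preceding a record can be permuted freely. The general theorem then follows from one telescoping inequality, with no posterior distributions and no reduction to memoryless or deterministic policies. The α-power theorem follows from an identity for the success probability, with no dynamic programming. This identity also shows that the finite-$n$ optimum is within $(2+\ln n)/n$ of its limit, uniformly in α.

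## 1 INTRODUCTION

In the secretary problem, $n$ items arrive in random order, and we must select the best one at the moment it appears. The optimal success probability tends to $1/e$ (Lindley, 1961; Dynkin, 1963). Eberle & Lindermayr (2026) added a signal that arrives at a random time no later than the best item, and solved the problem for the α-power family of signal distributions. Anonymous (2026) treats arbitrary signal distributions in its Theorem 1 and derives the α-power solution as its Theorem 2.

Both papers reason from the position of a decision maker who has just seen a record. They compute her posterior belief, determine which parts of the history she may forget, and optimize backwards. This raises a question: *Is any of this inference needed to prove that a policy is optimal?*

It is not. We run the policy with a fixed signal time instead of conditioning on the signal. The arrival order then stays uniform, and the signal distribution enters only as a weight.

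- **Arbitrary signal distributions.** The recursion for the optimal value bounds every policy directly, and the bound is tight for the claimed policy.
- **α-power signals.** The success probability is a fixed linear combination of the probabilities of selecting *any* item, given the position of the best one. The optimal policy collects exactly the nonnegative coefficients.

### 1.1 Model and detailed results

Items with distinct values arrive in uniformly random order at times $[n]=\{1,\dots,n\}$. Let $I$ be the arrival time of the best item. Time $t$ is a *record* if its item beats all earlier ones. Thus $\mathbb P[I=t]=1/n$ and $\mathbb P[t\text{ is a record}]=1/t$.

Given any arrival order with $I=i$, the signal time $S$ has a known distribution $q_i$ on $[i]$. The *α-power family*, for $\alpha>0$, is
$$q_i(s)=\frac{s^\alpha-(s-1)^\alpha}{i^\alpha},\qquad s\in[i].$$

At time $t$, a policy knows the relative order of the first $t$ items, the value of $S$ if $S\le t$, and a random seed independent of the order and the signal. It stops at a time $\tau\in[n]\cup\{\infty\}$, where $\infty$ means no selection, and *succeeds* if $\tau=I$. If a policy is unspecified at a history of probability zero, we let it reject there. The policy $\mathcal A(T)$ accepts the first record at or after time $T$. We write $x^+=\max\{x,0\}$.

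**Arbitrary signal distributions (Section 2.2).** Our Theorem 1 is Theorem 1 of Anonymous (2026). The original proof establishes conditional independence of all relative ranks, applies Bayes' rule to each history, and reduces to deterministic stopping sets by backward induction. It then derives a product formula for each stopping set and optimizes it by a second induction. We replace these steps by Lemma 1 and inequality (5), which apply directly to randomized, history-dependent policies.

**The α-power family (Section 2.3).** Our Theorem 2 contains Theorem 2 of both papers. Their arguments solve a Bellman recursion and evaluate the resulting policy separately for $\alpha\ge1$ and $\alpha<1$. In Anonymous (2026), the second case requires the limit of a double sum with a moving endpoint. Our proof does not use Theorem 1, and one Riemann sum gives the limit for all α.

**Further related work and relation to linear programming.** The constraints (4) below are those of Buchbinder et al. (2014) for the classic problem. Dütting et al. (2024) extend that approach to an advice framework containing the present model. A proof through their framework must verify two conditional-independence hypotheses, invoke their characterization of policies by a linear program, and solve that program. We need only that every policy satisfies (4), which we prove. Appendix A gives the origins of the other ideas. No cited result is used in our proofs.

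## 2 RANDOM-ORDER MODEL: OPTIMAL POLICIES

### 2.1 A fixed signal time: warm-up

Fix a policy. For $s\in[n]$, let $\tau_s$ be its stopping time when we deliver the signal at time $s$, whether or not $s\le I$. Then $\tau_s$ depends only on the arrival order and the seed, and $\tau=\tau_S$. By the definition of the model, every event $B\subseteq\{I=i\}$ determined by the order and the seed satisfies
$$\mathbb P[B,\ S=s]=q_i(s)\,\mathbb P[B].\tag{1}$$

Put $p_{t,s}:=\mathbb P[\tau_s\ge t]$ for $t\in[n+1]$. Call a nonempty set of arrival orders *$t$-symmetric* if $t$ is a record in all of them and the set is closed under permuting the first $t-1$ items. Two examples are $\{t\text{ is a record}\}$ and $\{I=t\}$.

**Lemma 1.** *For all $s,t\in[n]$ there is a number $y_{t,s}$ such that every $t$-symmetric event $E$ satisfies*
$$\mathbb P[\tau_s\ge t\mid E]=p_{t,s}\qquad\text{and}\qquad \mathbb P[\tau_s=t\mid E]=y_{t,s}.$$

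*Proof.* Let $Z$ consist of the seed and the relative order of the first $t-1$ items. Since $E$ is closed under permuting these items, conditioning on $E$ does not change the distribution of $Z$. Whether $\tau_s\ge t$ is a function of $Z$. When $t$ is a record, $Z$ also determines the relative order of the first $t$ items. Hence, on $E$, whether $\tau_s=t$ is a function of $Z$, and this function does not depend on $E$. □

### 2.2 Arbitrary signal distributions

**Theorem 1.** *For $1\le s\le t\le n$, define $F_{t,s}$ by $F_{n+1,s}:=0$ and*
$$F_{t,s}:=\max\Big\{F_{t+1,s},\ q_t(s)+\Big(1-\frac1t\Big)F_{t+1,s}\Big\}.\tag{2}$$
*Consider the deterministic policy that waits for the signal and, if $S=s$, accepts the first record $t\ge s$ with $t\,q_t(s)\ge F_{t+1,s}$. This policy is optimal and succeeds with probability $\frac1n\sum_{s=1}^nF_{s,s}$. Computing the policy and its value takes $O(n^2)$ arithmetic operations.*

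*Proof.* Take any policy. By (1) and Lemma 1 with $E=\{I=t\}$,
$$\mathbb P[\text{success}]=\sum_{s\le t}q_t(s)\,\mathbb P[I=t,\ \tau_s=t]=\frac1n\sum_{s=1}^n\sum_{t=s}^nq_t(s)\,y_{t,s}.\tag{3}$$

Fix $s$ and drop it from the notation. Lemma 1 with $E=\{t\text{ is a record}\}$, an event of probability $1/t$, gives
$$0\le y_t\le p_t,\qquad p_t-p_{t+1}=\mathbb P[\tau_s=t]\ge \frac{y_t}{t}.\tag{4}$$
Since $F_{t+1}\ge0$, it follows that for $s\le t\le n$,
$$q_ty_t+p_{t+1}F_{t+1}\ \le\ (p_t-y_t)\,F_{t+1}+y_t\Big(q_t+\Big(1-\frac1t\Big)F_{t+1}\Big)\ \le\ p_tF_t.\tag{5}$$
The second inequality holds because both entries of the maximum in (2) are at most $F_t$. Summing over $t$ yields $\sum_{t=s}^nq_ty_t\le p_sF_s\le F_s$. By (3), no policy succeeds with probability above $\frac1n\sum_sF_{s,s}$.

For the stated policy, each step of this bound is tight. It waits for the signal, so $p_s=1$. It stops only at records, so $p_t-p_{t+1}=y_t/t$ and the first inequality in (5) is an equality. If $tq_t\ge F_{t+1}$, then $y_t=p_t$ and the second entry in (2) attains the maximum. Otherwise $y_t=0$ and the first entry attains it. So the second inequality in (5) is an equality too.

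Finally, (2) defines $n(n+1)/2$ numbers, each computed with a constant number of operations. □

The original statement prescribes this stopping rule at the *feasible* record states, those of positive probability. The policy above follows it at all record states after the signal, so it meets that statement. Appendix B shows that (5) also gives optimality conditional on each individual history.

### 2.3 Optimal thresholds and values for the α-power family

Fix $\alpha>0$. Call a policy *proper* if it stops only at records at or after the signal. Any other stop fails, so replacing it by "never select" makes a policy proper without changing its success probability. For a proper policy, define
$$h_t:=\mathbb P[\tau\le t\mid I=t],\qquad w_t:=1-\sum_{u=t+1}^n\frac{(t/u)^\alpha}{u-1}.$$
No record follows the best item, so $h_t$ is the probability of selecting anything when $I=t$. The weights $w_t$ do not depend on the policy.

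**Lemma 2.** *Under an α-power signal, every proper policy satisfies*
$$\mathbb P[\text{success}]=\frac1n\sum_{t=1}^nw_th_t.$$

*Proof.* We subtract $\mathbb P[\tau<I]$ from $\mathbb P[\tau\le I]=\frac1n\sum_th_t$.

For $t<u$, let $E_{t,u}$ be the event that $I=u$ and the best of the first $u-1$ items arrives at time $t$. These events partition $\{I\ge2\}$. Each $E_{t,u}$ is $t$-symmetric and has probability $\frac1{n(u-1)}$. On this event no record lies strictly between $t$ and $u$, so $\tau<I$ is equivalent to $\tau\le t$, which requires $S\le t$.

For $s\le t$ we have $q_u(s)=(t/u)^\alpha q_t(s)$. By Lemma 1, $\mathbb P[\tau_s\le t\mid E]$ is the same for all $t$-symmetric $E$. Together with (1), this gives
$$\begin{aligned}
\mathbb P[\tau<I\mid E_{t,u}]&=\sum_{s\le t}q_u(s)\,\mathbb P[\tau_s\le t\mid E_{t,u}]\\
&=(t/u)^\alpha\sum_{s\le t}q_t(s)\,\mathbb P[\tau_s\le t\mid I=t]=(t/u)^\alpha h_t.
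\end{aligned}$$
Hence $\mathbb P[\tau<I]=\frac1n\sum_t(1-w_t)h_t$, and the claim follows. □

**Theorem 2.** *Let $\mathrm{OPT}_n(\alpha)$ be the optimal success probability, and let $k_n:=\min\{t:w_t\ge0\}$. The policy $\mathcal A(\max\{S,k_n\})$ is optimal. If $\alpha\ge1$, then $k_n=1$, so this policy is $\mathcal A(S)$. If $0<\alpha<1$, then $k_n/n\to(1-\alpha)^{1/\alpha}$. Moreover,*
$$\mathrm{OPT}_n(\alpha)=\frac1n\sum_{t=1}^nw_t^+\ \xrightarrow{n\to\infty}\ \mathrm{OPT}(\alpha):=\begin{cases}\dfrac{\alpha+(1-\alpha)^{1+1/\alpha}}{\alpha+1},&0<\alpha<1,\\[2mm] \dfrac{\alpha}{\alpha+1},&\alpha\ge1,\end{cases}$$
*and $|\mathrm{OPT}_n(\alpha)-\mathrm{OPT}(\alpha)|\le(2+\ln n)/n$ for all $n$ and α.*

*Proof.* **Optimal policy.** We have $w_n=1$ and, for $t<n$,
$$\frac{w_{t+1}}{(t+1)^\alpha}-\frac{w_t}{t^\alpha}=\frac1{(t+1)^\alpha}-\frac1{t^\alpha}+\frac1{t(t+1)^\alpha}=\frac{(t+1)^{1-\alpha}-t^{1-\alpha}}{t}.\tag{6}$$
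For $\alpha\ge1$, the sequence $w_t/t^\alpha$ is therefore nonincreasing, so all its terms are positive and $k_n=1$. For $\alpha<1$, it is increasing. In both cases, $w_t\ge0$ exactly when $t\ge k_n$.

Since $0\le h_t\le1$, Lemma 2 bounds every success probability by $\frac1n\sum_tw_t^+$. The policy $\mathcal A(\max\{S,k_n\})$ attains this bound. It has $h_t=0$ for $t<k_n$, and it has $h_t=1$ for $t\ge k_n$ because $I$ is a record at or after $S$.

**Limits.** Define the increasing function
$$\varphi(x):=1-\frac{1-x^\alpha}{\alpha}\quad(0\le x\le 1),\qquad\text{so that}\qquad\varphi(t/n)=1-t^\alpha\int_t^nz^{-\alpha-1}\,dz.$$
Both $\frac1{(u-1)u^\alpha}$ and $\int_{u-1}^uz^{-\alpha-1}dz$ lie in the interval $[u^{-\alpha-1},(u-1)^{-\alpha-1}]$. The lengths of these intervals, over $u>t$, sum to at most $t^{-\alpha-1}$. Thus
$$|w_t-\varphi(t/n)|\le\frac1t.\tag{7}$$

Let $c:=((1-\alpha)^+)^{1/\alpha}$. Then $\varphi$ is negative on $[0,c)$ and positive on $(c,1]$. By (7), $w_{\lceil xn\rceil}\to\varphi(x)$ for each fixed $x\in(0,1]$. So if $\alpha<1$ and $0<x<c<x'\le1$, then $\lceil xn\rceil<k_n\le\lceil x'n\rceil$ for all large $n$. This proves $k_n/n\to c$.

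The function $\varphi^+$ is monotone with values in $[0,1]$, so $\frac1n\sum_t\varphi^+(t/n)$ is within $1/n$ of $\int_0^1\varphi^+=\int_c^1\varphi$. Together with (7), this yields
$$\Big|\mathrm{OPT}_n(\alpha)-\int_c^1\varphi(x)\,dx\Big|\le\frac1n+\frac1n\sum_{t=1}^n\frac1t\le\frac{2+\ln n}{n}.$$
Finally, integrate $(x\varphi(x))'=(\alpha+1)\varphi(x)+1-\alpha$ over $[c,1]$. Since $\varphi(1)=1$ and $c\,\varphi(c)=0$,
$$\int_c^1\varphi(x)\,dx=\frac{\alpha+(1-\alpha)c}{\alpha+1}=\mathrm{OPT}(\alpha).\qquad\square$$

## 3 DISCUSSION AND LIMITATIONS

Lemma 2 also explains the known fact that underestimating α is safe. The policy $\mathcal A(\max\{S,k\})$ succeeds with probability $\frac1n\sum_{t\ge k}w_t$, and each $w_t$ is nondecreasing in α. So the optimal threshold for any $0<\hat\alpha\le\alpha$ achieves at least $\mathrm{OPT}_n(\hat\alpha)$.

Our assumptions are those of the original theorems. In particular, (1) requires the signal to depend on the arrival order only through $I$. We do not revisit the results of Anonymous (2026) on learning, adversarial order, or multiple signals.

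## A FURTHER RELATED WORK

**Relation to weighted stopping problems.** For fixed $s$, the inner sum in (3) describes a secretary problem that pays $q_t(s)$ for selecting the best item at time $t$. This is a weighted last-success problem in the sense of Grau Ribas (2018), and (2) is its dynamic program up to scaling. Finishing the proof that way would use independence of the relative ranks and the optimality principle for stopping problems. Inequality (5) needs neither. It is a standard verification argument, and amounts to weak duality for the constraints of Buchbinder et al. (2014). Kurokawa & Matsui (2021) describe this link between the two kinds of program for the odds problem.

**Relation to monotone stopping.** A single sign change of $w_t$ is an instance of the monotone case of Chow et al. (1971). Christensen & Irle (2017) treat that case without backward induction by summing one-step differences in a Doob decomposition. Lemma 2 is a counting counterpart of that idea in which the signal has been averaged out. At $\alpha=0$, the condition $w_t\ge0$ becomes the odds rule of Bruss (2000) for the classic problem.

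**Relation to the original proofs.** Anonymous (2026) already observes that revealing $S$ in advance does not change the value, and optimizes separately for each $s$ after reducing to stopping sets. That paper and Eberle & Lindermayr (2026) evaluate threshold policies by locating the best item before time $I$. Lemma 2 extends this classic device to all proper policies, which makes it an optimality proof. Our $w_t$ equals $t^{\alpha-1}G_t$ in their notation, and Anonymous (2026) uses identity (6) for $\alpha<1$.

## B SUPPLEMENT TO SECTION 2

The original proof of Theorem 1 also finds the values of accepting and rejecting at each history. We did not need them, but they follow from (5).

**Proposition 3.** *Let $s\le t$, and let $H$ be the event that the first $t$ items have a prescribed relative order ending in a record. Suppose that $\Psi:=n\,t!\,\mathbb P[H,S=s]>0$. Given $H$ and $S=s$, with no earlier selection, accepting item $t$ succeeds with probability $t\,q_t(s)/\Psi$. The best success probability after rejecting it is $F_{t+1,s}/\Psi$.*

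*Proof.* Given $I=t$, the relative order of the first $t-1$ items is uniform. So (1) gives $\mathbb P[H,S=s,I=t]=t\,q_t(s)/(n\,t!)$, which proves the first claim.

Now take any continuation after rejecting. Extend it to a rule $\tau_s$ that rejects the first $t-1$ items, stops at $t$ outside $H$, and follows the continuation on $H$. Then $p_{t+1,s}=\mathbb P[H]=1/t!$. Summing (5) over times $t+1,\dots,n$ gives
$$\mathbb P[H,\ S=s,\ \tau_s=I]=\frac1n\sum_{u>t}q_u(s)\,y_{u,s}\le\frac{F_{t+1,s}}{n\,t!}.$$
As in the proof of Theorem 1, equality holds when the continuation follows the stopping rule of that theorem. Dividing by $\mathbb P[H,S=s]$ proves the second claim. □
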